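# The Exact Power of Elimination Rules for Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-processing for the triangulation of probabilistic networks relies on elimination rules. Such a rule recognises a fixed subgraph, removes its interior and turns its boundary into a clique. Finitely many rules suffice for optimal triangulation up to treewidth three, and this is known to fail for treewidth four. We determine what finitely many rules can achieve for every treewidth. For each $k\ge2$, there is a finite set of elimination rules that, applied in any order, reduces every graph of treewidth at most $k$ to the empty graph and yields a triangulation of treewidth at most $\lfloor 3k/2\rfloor-1$. No finite set guarantees less, and rules with $2^{\Theta(k)}$ vertices are necessary and sufficient to attain the bound. We also characterise the elimination rules that never increase the treewidth. An infinite set of these rules, all of pathwidth $O(k^2\log k)$, triangulates every graph of treewidth $k$ optimally.

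## 1 Introduction

The cost of junction-tree inference in a probabilistic network is governed by the largest clique in a triangulation of its moralised graph [1]. Bodlaender, Koster, van den Eijkhof and van der Gaag [2] showed that much of a good triangulation can be found by *pre-processing*. They eliminate vertices with a few local rules that are *safe*, meaning that optimality is preserved. For several real networks, nothing of the graph remains.

Their rules include those of Arnborg and Proskurowski [3], which remove any graph of treewidth at most three, and they propose to look for further rules. Two results on treewidth four mark the difficulty. Lagergren [4] showed that no finite set of safe elimination rules suffices there, and Sanders [5] gave a sufficient set that contains infinite families. This leaves three questions. How good a triangulation can finitely many rules guarantee? Which rules are safe? Does Sanders' result have a counterpart for larger treewidth?

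We answer all three. Our main result (Theorems 3 and 4) is that, for $k\ge 2$, the best treewidth that a finite set of elimination rules can guarantee on graphs of treewidth at most $k$ is exactly

$$\lfloor 3k/2\rfloor-1 .$$

Here a guarantee has to hold for every order of applying the rules. The formula equals $k$ only for $k=2$ and $k=3$, which explains why the classical rule sets end at three. Attaining it takes rules with $2^{\Theta(k)}$ vertices (Theorems 3 and 5). The lower bound $\lfloor 3k/2\rfloor-1$ also holds for greedy heuristics that rank vertices by a neighbourhood of bounded radius and break ties arbitrarily.

For the second question, we show that a rule never increases the treewidth if and only if its boundary is a minimum cover of a bramble within the rule (Theorem 1). This yields the strongest safe rule that inspects just one vertex and its neighbours. For the third, we show that safe rules of pathwidth $O(k^2\log k)$ remove every graph of treewidth at most $k$ (Theorem 2).

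The restriction to elimination matters. If a subgraph may be replaced by an arbitrary smaller one, then finitely many rules recognise treewidth at most $k$ [6], but their steps no longer spell out an elimination ordering. Clique minors give a well-known sufficient condition for safeness [7, 8], and guarantees on the size of the reduced graph have been obtained through kernelization [9].

Our upper bound borrows an idea from the theory of branchwidth. A *titanic* set, which cannot be split into three parts of smaller boundary, can be contracted without loss if its boundary is within the width allowed [10, 11]. Korhonen and Oum [12] find large titanic sets by repeatedly passing to a part of smaller boundary. The solid sets of Section 4 are modelled on these, and $3/2$ is also the extremal ratio between treewidth and branchwidth [10]. Since treewidth $k$ allows branchwidth $k+1$, the exact bound needs a finer invariant. The linkage argument in Theorem 1 follows Bellenbaum and Diestel [13].

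Section 2 fixes the terminology, and Section 3 treats safe rules. Section 4 constructs the finite rule sets and the method that uses them. Section 5 proves the matching lower bounds, and Section 6 lists some open questions.

## 2 Definitions

Graphs are simple and undirected. For a probabilistic network, the graph of interest is its moralisation. For a set $I$ of vertices, $N(I)$ is the set of vertices outside $I$ with a neighbour in $I$, and $N[I]=I\cup N(I)$.

To *eliminate* a vertex is to turn its neighbours into a clique and remove it. After a set $I$ has been eliminated, two remaining vertices are adjacent whenever they were joined by a path with all inner vertices in $I$. The *treewidth of a linear ordering* is the largest number of neighbours that a vertex has on its elimination, when the vertices are eliminated in that order. The added edges give a triangulation whose largest clique has one vertex more. The *treewidth* $\tau(G)$ is the minimum over all orderings.

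A *tree decomposition* of $G$ is a tree $T$ with a *bag* $W_t\subseteq V(G)$ for each node $t$. Every edge of $G$ must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. The minimum width equals $\tau(G)$, and the minimum with $T$ a path is the *pathwidth*. Every clique lies in a bag, and taking minors does not increase the treewidth (see [14]).

The *adhesion set* of an edge $e=tu$ of $T$ is $Y_e=W_t\cap W_u$. Each component of $T-e$ defines a *side* of $e$, consisting of the vertices that occur only in bags of that component. The two sides and $Y_e$ partition $V(G)$, and no edge of $G$ joins the two sides.

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of non-empty, connected, pairwise touching vertex sets. A *cover* is a set that meets all members, and the *order* is the minimum size of a cover. We use two results of Seymour and Thomas [15]: every tree decomposition has a bag that covers a given bramble, and $G$ has a bramble of order at least $k+1$ if and only if $\tau(G)\ge k$.

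An *elimination rule*, or *rule* for short, is a pair $(H,S)$ of a graph $H$ and a *boundary* $S\subsetneq V(H)$. Its *interior* is $I=V(H)\setminus S$. The rule *applies* to $G$ if $G$ contains $H$ as an induced subgraph with $N(I)\subseteq S$. Applying it turns $S$ into a clique, removes $I$, and appends $I$ to the ordering under construction. For a fixed degree bound, each rule of [2] amounts to finitely many rules of this form.

The *width* of a rule is the treewidth of $H$ with $S$ turned into a clique. A triangulated graph has a perfect elimination scheme that ends with any given clique. We therefore take $I$ to be ordered so that no vertex has more neighbours on its elimination than the width of the rule. If a rule of width at most $k$ turns $G$ into $G'$, then

$$\tau(G)\le\max(\tau(G'),k).\tag{1}$$

A non-empty set $I\subseteq V(G)$ defines the rule $(G[N[I]],N(I))$. The *width of $I$* is the width of this rule.

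Finally, a set of rules *guarantees $w$ for treewidth $k$* if, for every graph of treewidth at most $k$, every maximal sequence of applications ends with the empty graph and produces an ordering of treewidth at most $w$.

## 3 Safe reduction rules

The method of [2] maintains a lower bound *low* on the treewidth. A rule is *safe for* $low=k$ if $\max(\tau(G),k)=\max(\tau(G'),k)$ whenever it turns a graph $G$ into $G'$. This condition ranges over all graphs, but a single graph decides it.

Let $(H,S)$ have width at most $k$, so that $|S|\le k+1$. Its *test graph* is obtained from $H$ by adding a clique $Z$ of $k+2-|S|$ new vertices, each adjacent to all of $S$.

**Theorem 1** *For a rule $(H,S)$ of width at most $k$, the following are equivalent:*

- (a) *the rule is safe for $low=k$;*
- (b) *its test graph has treewidth larger than $k$;*
- (c) *$S$ is a minimum cover of a bramble in $H$;*
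- (d) *the rule does not increase the treewidth of any graph.*

**Proof.** The rule turns its test graph into a clique on $k+2$ vertices, so (a) implies (b).

Assume (b), and take a bramble of order at least $k+2$ in the test graph. There is a tree decomposition of $H$ of width at most $k$ with $S$ inside a bag. Attaching the bag $S\cup Z$ there gives a tree decomposition of the test graph. Only the new bag is large enough to cover the bramble, so it does. The members that avoid $Z$ thus form a bramble in $H$ that is covered by $S$. If $X$ is any cover of these members, then $X\cup Z$ covers the whole bramble. Hence $|X|\ge k+2-|Z|=|S|$, which proves (c).

Assume (c), and let the rule turn $G$ into $G'$. In an optimal tree decomposition of $G$, some bag $W$ covers the bramble. Each member is connected in $H$ and meets both $S$ and $W$. A set that meets all paths in $H$ from $S$ to $W$ is therefore a cover, and has at least $|S|$ vertices. By Menger's theorem, $H$ contains $|S|$ disjoint paths from $S$ to $W$, each with exactly one vertex of $S$.

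Contract each path into that vertex and delete what is left of the interior, making the same changes in the bags. No bag grows, and the former bag $W$ now includes $S$. We obtain a tree decomposition of $G'$, which proves (d).

By (1), (d) implies (a). □

Conditions (c) and (d) do not mention $k$. We simply call a rule, or a vertex set that defines it, *safe* if they hold. A rule with empty boundary is safe. By Theorem 1, the following scheme comprises all safe rules of width at most *low*.

**Reduction Rule 1: Bramble rule**
Let $(H,S)$ be an applicable rule of width at most *low*.
If $S$ is a minimum cover of a bramble in $H$, then turn $S$ into a clique and remove the interior.

For a single vertex, the condition is easy to test. A *star forest* is a graph whose components are stars or single vertices.

**Lemma 1** *A set $\{v\}$ is safe if and only if the non-adjacent pairs of neighbours of $v$ form a star forest.*

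**Proof.** Let $S=N(v)$, $d=|S|$ and $H=G[N[v]]$, and let $F$ be the complement of $H[S]$.

If $F$ is not a star forest, it contains a triangle or a path on four vertices as a subgraph. In $H$, these vertices induce three isolated vertices or a forest on four vertices, respectively. Adding a vertex raises the treewidth by at most one, so $\tau(H)\le d-2$ in both cases. Thus $H$ has no bramble of order $d$.

Now let $F$ be a star forest. Two edges from different stars of $F$ span a chordless four-cycle in $H$. In a triangulation of $H[S]$, the pairs that remain non-adjacent therefore lie in one star, and so there is a clique of size $d-1$. Hence $H[S]$ has a bramble of order at least $d-1$. Add to it the sets $\{v,x\}$ with $x\in S$. A cover without $v$ includes $S$, and a cover with $v$ needs $d-1$ further vertices. So $S$ is a minimum cover. □

**Reduction Rule 1a: Star forest rule**
Let $v$ be a vertex of degree at most *low*.
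If the non-adjacent pairs of its neighbours form a star forest, then eliminate $v$.

The almost simplicial vertex rule of [2] is the case of one star. The general case cannot be justified by edge contractions: it turns the octahedron, which is planar, into $K_5$.

Safe rules trivially remove every graph if the whole graph may serve as a rule. The next theorem shows that path-like rules are enough, although graphs of treewidth $k$ have unbounded pathwidth.

**Theorem 2** *Let $k\ge2$. To every non-empty graph of treewidth at most $k$, a safe rule $(H,S)$ of width at most $k$ applies in which $H$ has pathwidth $O(k^2\log k)$. These rules therefore guarantee $k$ for treewidth $k$.*

**Proof.** Call a vertex set *bare* if it has width at most $k$ and none of its non-empty subsets of width at most $k$ is safe. We show that if $I$ is bare and $|N(I)|\le s$, then $G[I]$ has a path decomposition with bags of size at most $q(s)$, where
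$$q(0)=0,\qquad q(s)=q(s-1)+O(s\log(s+1)).$$
We use induction on $s$. There is no bare set with $s=0$.

Let $I$ be bare with $S=N(I)$ and $|S|=s$. As $I$ is not safe, its test graph has a tree decomposition $T$ of width at most $k$. For each $x\in S$, choose a node whose bag includes the clique $Z\cup\{x\}$. Let $T_1$ be the smallest subtree containing these nodes. It has at most $s$ leaves. Each of its bags includes $Z$, and so contains at most $s-1$ vertices of $N[I]$.

Let $X$ be the set of vertices of $I$ that occur in bags of $T_1$, and let $C$ be a component of $G[I\setminus X]$. The vertices of $C$ occur in a single component of $T-T_1$, which is attached to some node $t$ of $T_1$. Each neighbour of $C$ occurs both in that component and in $T_1$, and hence lies in $W_t$. It follows that $|N(C)|\le s-1$ and that $C$ has width at most $k$. So $C$ is bare, and the induction hypothesis applies to it.

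The tree $T_1$ is a subdivision of a tree with at most $2s$ nodes, and so has pathwidth $O(\log(s+1))$ (see [14]). In a path decomposition of $T_1$, replace each node $t$ by $W_t\cap I$. For each component $C$, repeat one of the bags in which its node $t$ occurred, and add the bags of a path decomposition of $G[C]$ to the copies. This proves the recurrence.

Now let $\tau(G)\le k$. The set $V(G)$ is safe and has width at most $k$. Let $I$ be an inclusion-minimal non-empty set with these two properties, and let $v$ be its last vertex in the order of elimination.

Consider a component $C$ of $G[I\setminus\{v\}]$. Its vertices have at most $k$ neighbours on their elimination, and the neighbours of the last one are exactly $N(C)$. So $C$ has width at most $k$ and $|N(C)|\le k$. By the minimality of $I$, it is bare. Concatenating the path decompositions of these components and adding $N(I)\cup\{v\}$ to every bag gives bags of size at most $q(k)+k+2=O(k^2\log k)$. □

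## 4 Computational method

With finitely many rules, we have to give up safeness. The danger is that small losses accumulate over many steps. We prevent this by maintaining a special kind of tree decomposition. It serves only in the analysis, and the rules never see it.

Fix $k\ge2$, and let
$$m=\lfloor 3k/2\rfloor,\qquad P=(k+1)(k^2+1).$$
Consider a tree decomposition whose tree has maximum degree at most three and is partitioned into subtrees, called *clusters*. An edge between two clusters is *thin*. For a cluster $C$, let $V_C$ be the union of its bags. The decomposition is a *frame* if:

- **(F1)** bags have size at most $m$, adhesion sets have size at most $k+1$, and adhesion sets of thin edges have size at most $k$;
- **(F2)** each cluster $C$ is incident with at most $k+1$ thin edges and, summing over these edges, $|V_C|+k\sum_e|Y_e|\le P$.

A graph with a frame has treewidth at most $m-1$.

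**Lemma 2** *Every graph of treewidth at most $k$ has a frame.*

**Proof.** Take a tree decomposition of width at most $k$ in which no bag is included in an adjacent one. Its adhesion sets have size at most $k$. Subdivide each edge by a node whose bag is the adhesion set.

Give each node $t$ with $|W_t|=k+1$ new neighbours with the bags $W_t\setminus\{x\}$, $x\in W_t$. Detach each former neighbour from $t$, and attach it to a new neighbour whose bag includes its own. Then $t$ has degree $k+1$.

Finally, replace each node of degree more than three by a tree of copies with maximum degree three. The copies of one node with $k+1$ vertices form a cluster, and every other node is a cluster by itself. Since $3\le k+1\le m$ and $P=(k+1)+k\cdot k(k+1)$, both conditions hold. □

Let $c_s=8$ for $1\le s\le k-2$, and let $c_{k-1}=c_k=4k$. A set $I$ with $s=|N(I)|\le k$ is *solid* if $|I|>2P$ and
$$|J|\le |I|/c_s\quad\text{for every } J\subseteq I \text{ with } |N(J)|<s.$$
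Whether $I$ is solid depends only on the rule that it defines.

**Lemma 3** *Let $G$ have a frame, and let $I$ be solid or satisfy $N(I)=\emptyset$. Then the graph $G'$ obtained by turning $N(I)$ into a clique and removing $I$ has a frame.*

**Proof.** Let $S=N(I)$ and $s=|S|$. If $s=0$, we delete $I$ from all bags. So let $s\ge1$. Call a vertex set *small* if it contains at most $|I|/c_s$ vertices of $I$, and *large* otherwise.

Let $f$ be an edge of the tree with sides $D$ and $D'$. Then $N(I\cap D)\subseteq(S\setminus D')\cup(Y_f\cap I)$. If $D$ is large, this neighbourhood has at least $s$ vertices. Hence
$$|S\cap D'|\le|Y_f\cap I|\qquad\text{if $D$ is large.}\tag{2}$$

*Choosing an edge.* Call an edge *balanced* if both its sides are large. If there were no balanced edge, we could direct every edge away from a small side. At a node without outgoing edges, $I$ would then be covered by one bag and at most three small sides. This gives $|I|\le m+3|I|/8$, contrary to $|I|>2P$.

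Choose a balanced edge $e$, and choose it thin if possible. Subdivide it by a node $z$ with bag $Y_e$. If $e$ is thin, $z$ forms a new cluster. Otherwise, $z$ joins the cluster containing $e$.

For an edge $f$ of the new tree, let $F_f$ be its side away from $z$. The other side includes a side of $e$ and is therefore large. By (2),
$$|S\cap F_f|\le|Y_f\cap I|.\tag{3}$$

*Changing the bags.* Delete $I$ from all bags. Add each $x\in S$ to all bags on the path from $z$ to the nearest bag containing $x$. The bag of $z$ now includes $S$, so we have a tree decomposition of $G'$. Below, $Y_f$, $F_f$ and $V_C$ refer to the sets before this change.

The adhesion set of $f$ becomes $(Y_f\setminus I)\cup(S\cap F_f)$, which by (3) is no larger than before. Consider a node other than $z$, or a cluster not containing $z$, and let $f$ be the edge that leaves it towards $z$. It gains only vertices of $S\cap F_f$ and loses all of $Y_f\cap I$, so it does not grow either. It remains to check the bag and the cluster of $z$.

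Let $D,D'$ be the sides of $e$. By (3), both $|S\cap D|$ and $|S\cap D'|$ are at most $|Y_e\cap I|$. The new bag of $z$ therefore has size
$$|Y_e|-|Y_e\cap I|+|S\cap D|+|S\cap D'|\ \le\ |Y_e|+\lfloor s/2\rfloor.\tag{4}$$

*Case 1: $e$ is thin.* Then (4) is at most $k+\lfloor k/2\rfloor=m$. The cluster $\{z\}$ satisfies (F2), since $m+2k^2\le P$.

*Case 2: $e$ lies in a cluster $C$.* Let $Y_1,\dots,Y_p$ be the adhesion sets of the thin edges at $C$, and let $F_1,\dots,F_p$ be their sides away from $z$. These sides and $V_C$ partition $V(G)$. No thin edge is balanced, so every $F_i$ is small.

If $s\ge k-1$, we would have $|I|\le P+(k+1)|I|/(4k)<|I|$. Hence $s\le k-2$, and (4) is at most $k+1+\lfloor (k-2)/2\rfloor=m$.

We verify (F2) for $C$. The cluster gains $s'=|S\setminus V_C|\le k$ vertices. It thus suffices to show that if $s'>0$, then one of the sets $Y_i$ shrinks. Suppose that none does, so that $|S\cap F_i|=|Y_i\cap I|$ for all $i$.

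Let $U$ be a union of some of the $F_i$ with $|S\cap U|<s'/2$. Each vertex of $N(I\cap U)$ lies in $S\cap U$, in $S\cap V_C$, or in $Y_i\cap I$ for one of the chosen indices $i$. Therefore
$$|N(I\cap U)|\le 2|S\cap U|+(s-s')<s,$$
and $U$ is small.

Start with the sets $F_i$, and merge two sets as long as their union contains fewer than $s'/2$ vertices of $S$. All sets remain small. At most four are left in the end, because among five sets some two together contain at most $2s'/5$ vertices of $S$. So $|I|\le P+4|I|/8<|I|$, a contradiction. □

Next we find a solid set of bounded size and small width. Let $\gamma(s)=c_1\cdots c_s$, with $\gamma(0)=1$, and let
$$b=(2P+1)\gamma(k),\qquad n_k=(k+1)b+P=O(k^68^k).$$

**Lemma 4** *A non-empty graph with a frame contains a non-empty set $I$ of size at most $n_k$ and width at most $m-1$ that is solid or satisfies $N(I)=\emptyset$.*

**Proof.** Root the tree of the frame. Suppose that the lower side of every thin edge has fewer than $b$ vertices. Then (F2), applied to the cluster of the root, gives $|V(G)|\le n_k$, and we take $I=V(G)$.

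Otherwise, choose a thin edge $e$ whose lower side $B$ has at least $b$ vertices, as far from the root as possible. Then $|N(B)|\le k$. By (F2) for the cluster just below $e$, we have $|B|\le n_k$.

Among the sets $I\subseteq B$ with $|N(I)|\le k$, choose one that maximises
$$\varphi(I)=|I|\,/\,\gamma(|N(I)|).$$
Let $S=N(I)$ and $s=|S|$. We have $|I|\ge\varphi(I)\ge\varphi(B)>2P$. If $J\subseteq I$ and $|N(J)|<s$, then $|J|/\gamma(s-1)\le\varphi(J)\le|I|/\gamma(s)$, so that $|J|\le|I|/c_s$. Thus $I$ is solid. The choice of $I$ also gives
$$|N(I')|\ge s\qquad\text{whenever } I\subseteq I'\subseteq B.\tag{5}$$

To bound the width, subdivide $e$ by a node $z$ with bag $Y_e$, and keep only the subtree rooted at $z$. For a node $u$ of this subtree, let $B_u$ be the set of vertices that occur below $u$ but not in $W_u$. Then $B_u\subseteq B_z=B$ and $N(B_u)\subseteq W_u$. The sets
$$W'_u=(W_u\cap N[I])\cup(S\cap B_u)$$
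form a tree decomposition of $G[N[I]]$ with $S\subseteq W'_z$. Moreover,
$$N(I\cup B_u)\subseteq(S\setminus B_u)\cup(W_u\setminus N[I]).$$
By (5), this gives $|S\cap B_u|\le|W_u\setminus N[I]|$. Hence $|W'_u|\le|W_u|\le m$. □

**Reduction Rule 2: Solid set rule for $k$**
Let $I$ be a non-empty set of size at most $n_k$ and width at most $m-1$.
If $I$ is solid or $N(I)=\emptyset$, then turn $N(I)$ into a clique and remove $I$.

**Theorem 3** *For every $k\ge2$, a finite set of rules with $O(k^68^k)$ vertices each guarantees $\lfloor3k/2\rfloor-1$ for treewidth $k$.*

**Proof.** The solid set rule consists of rules with at most $n_k+k$ vertices. A graph of treewidth at most $k$ has a frame by Lemma 2, and by Lemma 3 so has every graph derived from it. By Lemma 4, the reduction stops only at the empty graph. All rules used have width at most $m-1$. □

The treewidth need not be known in advance. Given a probabilistic network, we proceed as follows:

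1. Compute the moralised graph $G$ and set *low* to 2.
2. Apply the solid set rule for $k=low$ to a fresh copy of $G$ for as long as possible.
3. If a non-empty graph remains, increase *low* by 1 and return to step 2.
4. Output the triangulation of $G$ given by the ordering found.

By Theorem 3, *low* never exceeds $\max(\tau(G),2)$, and the output has treewidth at most $\lfloor 3\,low/2\rfloor-1$.

## 5 Lower bounds

The lower bounds rest on one observation. A rule cannot tell whether a long strip closes up into a ring or runs alongside other parts of the graph. In the ring it has to act, and in the other setting acting is costly. The following lemma measures the cost.

**Lemma 5** *Let $D_1,\dots,D_q$ be connected, pairwise touching vertex sets, and let $I$ be such that the sets $D_i\setminus I$ are non-empty and pairwise disjoint. Then every ordering that begins with the vertices of $I$ has treewidth at least $q-1$.*

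**Proof.** After the elimination of $I$, a path between two remaining vertices is still a path when its vertices in $I$ are skipped. So all sets $D_i\setminus I$ and $(D_i\cup D_j)\setminus I$ are connected in the remaining graph, which therefore has $K_q$ as a minor. □

Partition the integers into $h$ non-empty classes, called *tracks*, each invariant under a shift by some period $p$. Let $i^+$ be the next integer after $i$ on the same track. The *tube* of this partition is the infinite graph on the integers in which $i<j$ are adjacent if $j\le i^+$. Each track is connected, and each edge has length at most $p$. The set
$$Y_j=\{i: i\le j<i^+\}$$
is a clique with one vertex from each track. The sets $Y_{j-1}\cup\{j\}$ form a path decomposition with bags of size $h+1$. A *stretch* is the subgraph induced by a finite interval.

**Lemma 6** *Let $\mathcal R$ be a finite set of rules, of which at least one applies to each non-empty graph of treewidth at most $k$. Then some rule of $\mathcal R$ applies to any given tube with $h\le k/2$ tracks.*

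**Proof.** Let $n$ be a large multiple of $p$, and reduce the vertices modulo $n$. Adding $Y_0$ to the bags $Y_{j-1}\cup\{j\}$, $1\le j\le n$, shows that the resulting ring has treewidth at most $2h\le k$. So some rule $(H,S)$ applies to the ring.

As $\mathcal R$ is finite and $n$ is large, $H$ avoids $p$ consecutive residues. No edge jumps over this gap, so cutting the ring there places $H$ as an induced subgraph in the tube. Degrees in the ring and in the tube agree, so all neighbours of interior vertices still lie in $H$. □

**Theorem 4** *For $k\ge2$, no finite set of rules guarantees less than $\lfloor3k/2\rfloor-1$ for treewidth $k$.*

**Proof.** Let $a=\lfloor k/2\rfloor$, and take the tube whose tracks are the residue classes modulo $a$. By Lemma 6, a finite set with any guarantee contains a rule $(H_1,S_1)$ that applies to it. Let $I_1$ be its interior. Choose a stretch $Q$ that contains $H_1$ strictly between the set $L$ of its first $a$ vertices and the set $R$ of its last $a$ vertices.

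Add to $Q$ a clique $Z$ of $k-a$ vertices, each adjacent to all of $L\cup R$. The resulting graph $G_0$ has treewidth at most $k$, as is shown by the bags consisting of $Z$ and $a+1$ consecutive vertices of $Q$. The rule applies to $G_0$.

Let $v_1\in I_1$. For each track, form two sets: $v_1$ with the vertices of the track before $v_1$, and $v_1$ with those after it. We call these $2a$ sets the *half-tracks*. They are connected, because $v_1$ is adjacent to the $a$ vertices on either side of it. Any two of them share just $v_1$, and each contains a vertex of $L\cup R$.

Together with the single vertices of $Z$, we have $k+a=\lfloor 3k/2\rfloor$ sets as in Lemma 5, with $I=I_1$. □

Choosing the next vertex by a local score does not avoid this loss. The *$r$-view* of a vertex is the rooted subgraph induced by the vertices within distance $r$ of it. Call a vertex *bad* if every ordering that begins with it has treewidth at least $\lfloor3k/2\rfloor-1$.

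**Lemma 7** *For all $k\ge2$ and $r\ge1$, there is a graph of treewidth at most $k$ in which every vertex has the same $r$-view as some bad vertex.*

**Proof.** Take $G_0$ as above, with $Q$ on the vertices $1,\dots,n$ and $n$ large compared with $ar$. Attach $k$ *loops* at $L$. A loop is a copy of $Q$ in which, for $i\le a$, both $i$ and $n+1-i$ are identified with the vertex $i$ of $L$. Attach $k$ loops at $R$ symmetrically. Each loop has treewidth at most $2a$ and is attached along a clique, so the treewidth remains at most $k$.

The vertices of $L\cup R\cup Z$ have degree at least $k+a-1$ and are therefore bad. The other vertices of $Q$ are bad by the proof of Theorem 4.

Consider a remaining vertex of a loop. If its $r$-view avoids $L\cup R$, it equals the view from the middle of $Q$. Otherwise, the view stays away from the middles of $Q$ and of all loops. With these middles cut out, the $2k+1$ pieces attached at $L$ are interchangeable, and so are those at $R$. Again, the view also occurs at a vertex of $Q$. □

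Hence a heuristic that eliminates a vertex of best score, where the score depends only on $k$ and the $r$-view, can start with a bad vertex.

We finally show that the rules in Theorem 3 have to be exponentially large. We use a tube with tracks on many scales, in which every small rule creates an additional connection.

**Theorem 5** *Let $k\ge4$. Every finite set of rules that guarantees $\lfloor3k/2\rfloor-1$ for treewidth $k$ contains a rule with more than $2^{\lfloor k/4\rfloor}$ vertices.*

**Proof.** Let $\ell=\lfloor k/4\rfloor$, and suppose that all rules have at most $2^\ell$ vertices.

*The second tube.* The *level* of an integer is the largest $j\le\ell-1$ such that $2^j$ divides it. Distribute the integers of each level alternately over two tracks. This gives a tube with $h=2\ell\le k/2$ tracks and period $2^\ell$. We have $i^+=i+2^{j+2}$ on level $j\le\ell-2$, and $i^+=i+2^\ell$ on level $\ell-1$.

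By Lemma 6, a rule $(H_2,S_2)$ with interior $I_2$ applies to this tube. Choose $v\in I_2$ of highest level $j$. A vertex of level $\ell-1$ has at least $2^\ell$ neighbours, so $j\le\ell-2$. Let
$$x=v+2^j,\qquad y=v+3\cdot2^j .$$
Both have level above $j$, so their tracks avoid $I_2$ and have steps of length at least $2^{j+2}$. In particular, these two tracks differ.

Let $x^-$ and $y^-$ be the predecessors of $x$ and $y$ on their tracks. Then $x^-,y^-<v<x<y<v^+$. It follows that $x^-$ and $y$ are adjacent to $v$, and that $v,x,y^-\in Y_x$.

*The graph.* Let $Q'$ be a stretch of this tube that extends $2^\ell$ positions beyond $H_2$ at both ends. Call a vertex $i$ of $Q'$ outside $I_2$ *early* if $i\le x$, and *late* if $i^+>x$. A vertex can be both.

Take $a$, $Q$, $L$, $R$ and the rule $(H_1,S_1)$ from the proof of Theorem 4. Let $G$ consist of disjoint copies of $Q$, $Q'$ and a clique $Z$ of size $k-a-h\ge0$. Join $Z$ to $L\cup R$, every early vertex to $L\cup Z$, and every late vertex to $R\cup Z$.

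With the sets $Y_i$ restricted to $Q'$, the following bags, in this order, form a path decomposition of $G$:

- $L\cup Z\cup Y_{i-1}\cup\{i\}$, for the vertices $i\le x$ of $Q'$;
- $Z\cup Y_x$ with $a+1$ consecutive vertices of $Q$, running from $L$ to $R$;
- $R\cup Z\cup Y_{i-1}\cup\{i\}$, for the vertices $i>x$ of $Q'$.

Each bag has at most $k+1$ vertices, so $\tau(G)\le k$. No new edge lies within $H_1$ or $H_2$ or meets their interiors. The two rules can therefore be applied one after the other.

*The cost.* Consider the following $h+1$ connected sets in $Q'$:

- the set $\{x^-,v,y\}$;
- the track of $x$, from $x$ onwards;
- the track of $y$, up to and including $y^-$;
- each of the other $h-2$ tracks.

They all meet the clique $Y_x$, so they touch pairwise. The only vertex in two of them is $v$. Each contains an early vertex and a late vertex, and thus touches every half-track of $Q$ and every vertex of $Z$.

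Together with the $2a$ half-tracks and the single vertices of $Z$, we have
$$(h+1)+2a+(k-a-h)=\lfloor3k/2\rfloor+1$$
sets as in Lemma 5, with $I=I_1\cup I_2$. The ordering has treewidth at least $\lfloor3k/2\rfloor$, contrary to the guarantee. □

## 6 Conclusions and further research

For graphs of treewidth at most $k$, with $k\ge2$, finitely many elimination rules can guarantee treewidth $\lfloor3k/2\rfloor-1$ and no less. They need $2^{\Theta(k)}$ vertices to do so. Optimal triangulation beyond treewidth three takes infinitely many elimination rules, but safe rules of pathwidth $O(k^2\log k)$ suffice. The safeness of any proposed rule is decided by one treewidth computation.

These are worst-case results, and we have run no experiments. The solid set rule is too large for direct use. The star forest rule, in contrast, can be tested in $O(d^2)$ time at a vertex of degree $d$, given an adjacency matrix. Its effect on real networks deserves to be measured.

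Two theoretical questions remain. The first is what rules of size polynomial in $k$ can guarantee, since Theorem 5 excludes only the exact optimum. The second concerns the total state space of the cliques, the objective proposed for further study in [2]. We know of no counterpart of Theorem 1 for that objective.
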